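# Transformers as Constant-Depth Estimators: Gaussian Mixtures without Iteration or Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can be trained to read an unlabeled sample and return the parameters of the Gaussian mixture model (GMM) behind it. Current theory explains this by letting the layers run Expectation-Maximization (EM) from a good initialization supplied in the prompt. For $N$ samples, that construction uses depth of order $\log N$ and width of order $N^{3/2}$. We prove that a softmax transformer with a constant number of layers, and width independent of $N$, is enough. Under the same separation and initialization conditions, it estimates a mean of weight $\pi_k$ in $\mathbb R^d$ with leading error $(1+\eta)\sqrt{d/(N\pi_k)}$, for any fixed $\eta>0$. This is the error attainable when the labels are known, up to the factor $1+\eta$. We then remove both conditions: once the context is long enough, a network of the same size attains the parametric rate with no initialization and arbitrarily small separation.

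## 1 Introduction

A common way to understand transformers is to exhibit weights under which the forward pass runs a learning algorithm (Bai et al., 2023). Chen, Wu and Fang (2025) applied this approach to parameter estimation in GMMs. Their main theorem gives a transformer with $2(L+1)$ layers that follows EM and has error $O(\beta^L)$, with $\beta<1$, plus statistical and approximation terms. It assumes well-separated means, and a prompt that already locates every mean to within a sixteenth of the separation.

Their trained networks, however, have fixed size and receive no initialization. This raises two questions. (i) Can a transformer whose size does not grow with $N$ attain the optimal rate? (ii) Can it find the components by itself? We answer both positively.

**Main Contributions.**

- Under the assumptions of Chen et al., we construct a transformer with $O(1)$ layers, one head per layer and width $O(d+K)$, where $K$ is the number of components. Its error has no factor of $\log N$, and its leading constant is arbitrarily close to that of the labeled problem.
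- With no initialization and arbitrarily small separation, a network of this size attains the rate $\sqrt{d/N}$. The required context length is nearly linear in $d$. Its dependence on $K$ is exponential, which is unavoidable in this generality.
- With no initialization and polynomial context length, it attains the labeled rate when the separation is an arbitrarily small power of $d/\min_k\pi_k$.

**Related works.** He et al. (2025), Clarkson et al. (2025) and Park et al. (2026) implement Lloyd's algorithm from supplied centers, using at least one layer per iteration. Gabet et al. (2026) represent the Bayes denoiser of certain two-component mixtures in the infinite-prompt limit.

For EM itself, Kwon and Caramanis (2020) and Bing et al. (2025) obtain the optimal rate up to logarithmic factors after logarithmically many iterations. These two works also estimate variances, which we take as known.

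Several of our tools are borrowed:

- Splitting a Gaussian observation into independent views is data fission (Leiner et al., 2025).
- Recovering a confusion matrix from three views follows Anandkumar et al. (2012) and Zhang et al. (2016).
- Using tokens as parallel processors follows Sanford et al. (2024), Merrill and Sabharwal (2025) and Svete et al. (2026). Lemma A.2 adapts their idea to the present architecture.
- Multiplying by linearizing softmax appears in Giannou et al. (2023).
- Our initializers build on Prony's method of moments (see Lindsay and Basak, 1993) and on testing sample differences with moment tensors (Liu and Li, 2022). Liu and Li allow much smaller separation than our Theorem 3, using a sequential algorithm.

**Comparison with prior theoretical works.** Let $\alpha$ be the smallest mixing weight, $R$ a bound on the means, and $\delta$ the failure probability. Put $t=\log(K/\delta)$. Both networks below serve all $d\le d_0$ and $K\le K_0$. The middle column uses the tuning that Chen et al. give for the parametric rate.

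| | Chen et al. (2025) | Theorem 1 |
|---|---|---|
| Layers | $O(\log N)$ | $O(1)$ |
| MLP width | $\tilde O(N^{3/2})\,\mathrm{poly}(d_0,K_0,R)$ | $O(d_0+K_0)$ |
| Weight norms | $\exp\tilde O(K_0R(R+d_0))$ | $\mathrm{poly}(Nd_0K_0/\delta)$ |
| Required $N$ | $\gtrsim (R^2+Kd\log(N/\delta))/\alpha^2$ | $\gtrsim \sqrt R+t/\alpha$ |
| Error of $\mu_k$ | $\tilde O(\alpha^{-1}\sqrt{Kd/N})$ | $((1+\eta)\sqrt d+C\sqrt t)/\sqrt{N\pi_k}$ |
| Relative error of $\pi_k$ | $\tilde O(\alpha^{-1}\sqrt{Kd/N})$ | $C\sqrt{t/(N\pi_k)}$ |

**Sharpness of our results.** With all labels revealed, the class average is minimax and has root mean square error about $\sqrt{d/(N\pi_k)}$. Theorem 1 matches this up to $1+\eta$ and a dimension-free deviation term. For balanced mixtures its separation is of order $\sqrt{\log K}$, which is necessary for polynomial sample complexity (Regev and Vijayaraghavan, 2017).

**Organization.** Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses limitations. Formal statements and proofs are in the appendix.

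**Notations.** We write $[K]=\{1,\dots,K\}$, $e_k$ for a standard basis vector, and $\sigma$ for ReLU. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2 Methodology

### 2.1 Preliminaries

We observe independent samples $X_i=\mu_{y_i}+Z_i$ for $0\le i<N$. Here $\mathbb P(y_i=k)=\pi_k$, and $Z_i\sim\mathcal N(0,I_d)$ is independent of $y_i$. Throughout, $K\ge2$, $0<\delta<1/2$, and
$$\alpha=\min_k\pi_k,\qquad \Delta=\min_{k\ne l}\|\mu_k-\mu_l\|,\qquad R\ge\max\{1,\max_k\|\mu_k\|\}.$$

We use the transformer of Chen et al. with one head. Each layer applies, to tokens $h_i\in\mathbb R^D$,
$$h_i\leftarrow h_i+\sum_j\operatorname{softmax}_j\big(\langle \mathbf Qh_i,\mathbf Kh_j\rangle\big)\mathbf Vh_j,\qquad h_i\leftarrow h_i+\mathbf W_2\,\sigma(\mathbf W_1h_i).$$

### 2.2 The architecture

Put $k(i)=1+(i\bmod K)$. With all blocks padded by zeros, token $i$ is
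$$h_i=\big(X_i;\ 1,\ i,\ i^2,\ i\bmod 2;\ e_K,\ e_{k(i)};\ G_i;\ \mu^{(0)}_{k(i)};\ 0\big).$$
The positional code $G_i$ consists of a constant number of independent $\mathcal N(0,I_d)$ vectors, independent across tokens and of the data. The initial means $\mu^{(0)}_k$ are present only in Theorem 1. The estimate $(\hat\pi_k,\hat\mu_k)$ is read from fixed coordinates of token $k-1$.

**Definition 1.** A transformer is *compact* if it has $O(1)$ layers, one head per layer, embedding and MLP widths $O(d_0+K_0)$, and weight norms at most $(Nd_0K_0/\delta)^{O(1)}$.

A compact transformer has $O((d_0+K_0)^2)$ parameters, whatever $N$ is. The values of these parameters may depend on $N$.

### 2.3 Estimation procedure

Let $\lambda_0,\dots,\lambda_r>0$ sum to one, and let $O$ be an orthogonal matrix with column $O_{a0}=\sqrt{\lambda_a}$. Define the *views*
$$Y_i^a=X_i+\lambda_a^{-1/2}\sum_{b=1}^r O_{ab}G_i^b.$$
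By rotation invariance, given $y_i$ the views are independent, with laws $\mathcal N(\mu_{y_i},I/\lambda_a)$. We call $\lambda_a$ the precision of the view.

**Algorithm 1** (parameters $\kappa$ and $m$; division by zero returns zero).

1. Split $X_i$ into a view $Y_i$ of precision $1-3\kappa$ and three views of precision $\kappa$. Label these three by the nearest initial mean, obtaining $a_i,b_i,c_i\in[K]$.
2. Let $\hat T_{jlk}$ be the frequency of $(a_i,b_i,c_i)=(j,l,k)$. Put $\hat p_j=\sum_{l,k}\hat T_{jlk}$, $(\hat P_k)_{jl}=\hat T_{jlk}/\hat p_j$ and $\hat P=\sum_k\hat P_k$.
3. For each $k$, compute
$$\hat S=\sum_{s=0}^m(I-\hat P)^s\hat P_k,\qquad v=\hat S^me_k/(\hat S^me_k)_k.$$
Set $\hat w(k)=1$. For $l\neq k$, let $\hat w(l)$ be $v_l$ clipped to $[-\kappa,\kappa]$.
4. With $\omega_i=\mathbf 1\{a_i=k\}\hat w(b_i)$, return
$$\hat\mu_k=\frac{\sum_i\omega_iY_i}{\sum_i\omega_i},\qquad \hat\pi_k=\frac{(\sum_i\omega_i)^3}{N\,\big(\sum_i\omega_i\hat w(c_i)\big)\big(\sum_i\omega_i\mathbf 1\{c_i=k\}\big)}.$$

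A context is *short* if $N<K^{c_0}$, for an absolute constant $c_0$ fixed in Appendix B. For short contexts we use $\hat w=e_k$ and $\hat\pi_k=\hat p_k$ instead.

## 3 Theoretical understandings

### 3.1 Understanding constant-depth estimation

**Theorem 1 (Informal).** Suppose $\Delta\gtrsim\sqrt{\log(1/\alpha)}$ and every initial mean is within $\Delta/4$ of its target. Then a compact transformer attains the errors in the last column of the table.

**Theorem 2 (Informal).** Fix $\gamma>0$. For every $\Delta>0$, a compact transformer with no initialization estimates the means at rate $\sqrt{d/N}$ once $N\gtrsim d^{1+\gamma}$. The constants in the rate and in this threshold are exponential in $K$. If $\Delta\gtrsim\sqrt{\log(1/\alpha)}$, the errors of Theorem 1 are attained.

**Theorem 3 (Informal).** Fix $\gamma>0$. If $\Delta\gtrsim(d/\alpha)^\gamma$ and $N\ge\mathrm{poly}(d/\alpha)$, a compact transformer with no initialization attains the errors of Theorem 1.

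**Remark 1.** Chen et al. assume $\Delta\gtrsim\sqrt{\log(K\max_k\pi_k/\alpha)}$, which implies our separation condition. They also require initial mixing weights, which we do not.

**Remark 2.** The gain in size does not depend on random codes. Corollary B.1 replaces them by one deterministic table that serves all tasks of a given size. The resulting error bound still improves that of Chen et al. by a factor $\alpha^{-1/2}$.

### 3.2 Proof Ideas

**Proof Idea of Theorem 1.** Averaging the points with a given label is biased, because some labels are wrong. EM shrinks this bias by a fixed factor per step, whereas we cancel it. If $A$ is the confusion matrix of the labels, a weight function $w\propto A^{-1}e_k$ has mean zero under every component except the $k$-th. This $w$ is an eigenvector of an observable $K\times K$ matrix.

Each power iteration gains a large power of $K$, so $m$ iterations suffice when $K^m$ is a small power of $N$. An $m$-th matrix power is a sum over at most $K^m$ paths. The context has enough tokens to evaluate all these paths at once. Finally, the factor $\mathbf 1\{a_i=k\}$ multiplies any error in $\hat w$ by the small mislabeling probability, which yields the sharp rate.

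**Proof Idea of Theorem 2.** A few multiplications by the second-moment matrix give a direction along which the means are distinct. Exponential moments in that direction determine all parameters through determinants. The tokens evaluate the terms of these determinants in parallel.

**Proof Idea of Theorem 3.** Suppose we can discard all pairs of samples whose means are more than $\rho$ apart. A moment tensor of the remaining differences lowers this radius to about $\sqrt\rho$. A constant number of rounds reaches any fixed power of the starting radius.

## 4 Conclusion and discussions

Optimal estimation of these mixtures does not require the depth or width of a transformer to grow with the sample. For long enough contexts it does not require an initialization either.

Like the theorem we improve, our results concern expressivity and do not show that training finds these weights. Our networks do not reproduce the EM iterates. Their constant depth is large and has not been optimized. At logarithmic separation without an initialization, our required context length is exponential in $K$, and we do not prove a polynomial bound there.

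# Appendix

**Organization of the Appendix.** Appendix A turns short parallel programs into transformers. Appendices B, C and D give and analyze the programs for the three theorems.

## A Construction of transformer architecture

A *program* keeps registers at each token. Each register is a vector of length $O(d_0+K_0)$. An instruction fills a new register at every token $i$ with one of the following, where $q,k,v,x$ are existing registers:

- **(I1)** a fixed affine function of the registers of $i$, or its coordinatewise ReLU;
- **(I2)** the average of $v_j$ over the indices $j$ maximizing $\langle q_i,k_j\rangle$;
- **(I3)** the vector $\langle q_i,k_i\rangle v_i$, or the scalar $e^{x_i}$.

A run is *$\Gamma$-regular* if all coefficients and register entries have modulus at most $\Gamma$, and every non-maximal score in (I2) is at least $1/\Gamma$ below the maximum. Constants depending on $K$ are linear functions of $e_K$, so they are available through (I1).

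**Lemma A.1.** Consider a program with $S$ instructions, and let $\Gamma\ge N+d_0+K_0$. Some one-head transformer with $O(S)$ layers, widths $O(S(d_0+K_0))$ and weight norms $\Gamma^{O_S(1)}$ reproduces all registers within $1/\Gamma$ on every $\Gamma$-regular run. A subprogram may be switched off for chosen values of $K$. Its output is then zero, and its run need not be regular.

*Proof.* Call an operation *realizable* if, for each $\epsilon\in(0,1)$, a block of $O(1)$ layers with norms $(\Gamma/\epsilon)^{O(1)}$ writes its value within $\epsilon$ into unused coordinates, on exact regular inputs.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence such a block is $(\Gamma/\epsilon)^{O(1)}$-Lipschitz on inputs bounded by $2\Gamma$. We can therefore compose a fixed number of realizable operations, choosing their accuracies from the last to the first. It remains to realize each instruction.

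An MLP performs (I1) exactly, since $x=\sigma(x)-\sigma(-x)$. For (I2), multiply the scores by $\Gamma\log(2N\Gamma/\epsilon)$. If we add a second, polynomially bounded score and enlarge this multiplier polynomially, we realize the softmax of the second score restricted to the maximizers of the first.

For a bit $b$, consider the gate
$$x\mapsto\sigma(x+b\Gamma)-\sigma(x-b\Gamma)-b\Gamma.$$
It returns $0$ for every real $x$ if $b=0$, and returns $x$ if $b=1$ and $|x|\le\Gamma$. Applying it to the output of a subprogram proves the claim about switching off.

For (I3), put $i'=|i-1|$, which has the opposite parity to $i$. The score $(i+i')j-j^2$ is maximized exactly at $j\in\{i,i'\}$. Gate the keys $k_j$ and values $v_j$ of odd tokens to zero, and apply the restricted softmax. Each even token receives $\varsigma(\langle q_i,k_i\rangle)v_i$, where $\varsigma(x)=1/(1+e^{-x})$. Do the same with the parities exchanged, and select the right output by a gate. Both parts of (I3) now follow by taking $\tau$ polynomially small in
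$$\tfrac4\tau\big(\varsigma(\tau x)-\tfrac12\big)=x+O(\tau^2|x|^3),\qquad \tfrac1\tau\varsigma(x+\log\tau)=e^x+O(\tau e^{2x}).\qquad\square$$

**Arrays.** Each of the following takes $O(1)$ instructions, with score gaps at least one.

- *Reading token $a$.* Use the score $2aj-j^2$.
- *Averaging over a group.* In that score, replace $j$ by an integer group label. This also gives sums over groups of known size.
- *Integer division.* For integers $0\le a<N$ and $b\ge1$, the quotient $\lfloor a/b\rfloor$ is the $j$ minimizing $(bj+b/2-a-1/2)^2$.

Thus an array with a constant number of indices and at most $N$ entries can be stored one entry per token. Each token finds its indices by division. Entrywise operations and sums along an index take $O(1)$ instructions. Unused tokens imitate token $0$ and are excluded from (I2) by a score penalty. In the same way, a program written for $N'\le N$ tokens can be run on any $N'$ consecutive samples.

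**Exact arithmetic.** We use two facts about the circuit class DLOGTIME-uniform $\mathsf{TC}^0$, which is closed under composition.

- Its predicates are exactly those defined by first-order formulas with majority quantifiers over input positions, whose atoms are input bits, comparisons and the binary-digit predicate BIT (Barrington et al., 1990).
- It contains the sum and the product of $n$ integers of $n$ bits, and integer division (Hesse et al., 2002).

**Lemma A.2.** For each function $f$ in this class there is a constant $c_f$ with the following property. If $n^{c_f}\le N$, then $O_f(1)$ instructions evaluate $f$ on an $n$-bit array, in an $N^{O(1)}$-regular run.

*Proof.* The output bits are indexed by tuples of positions and defined by a fixed formula. Store the truth table of each subformula with $r$ free variables as an array of size $n^r$. Atoms are evaluated by reading, integer comparison and division, using $2^s=e^{s\log2}$ for $s\le\log_2N$. Connectives use (I1). A quantifier is a sum along one index followed by an integer comparison. $\square$

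The same operations convert integers in $[0,N)$ to bits, and convert $O(\log N)$-bit outputs to real registers.

Consequently, after padding the input to $n$ bits, we may perform any fixed sequence of exact rational sums, products, quotients, comparisons and roundings, with polynomially many terms each. For $K\times K$ matrices this includes:

- powers up to $m$ when $K^m\le n$, by summing over paths;
- determinants and inverses when $K^K\le n$, by the Leibniz formula and Cramer's rule.

Paths and permutations are listed as base-$K$ digit strings, and signs are found by counting inversions.

## B Formal statement of Theorem 1 and proofs

### B.1 Formal statement

**Theorem B.1.** For each $\eta\in(0,1)$ there is a constant $C$ with the following property. For all $N,d_0,K_0,\delta$, one compact transformer serves every task with $d\le d_0$, $K\le K_0$, $R\le N^2$ and
$$\Delta\ge C\sqrt{\log(1/\alpha)},\qquad \max_k\|\mu_k^{(0)}-\mu_k\|\le\Delta/4,\qquad N\alpha\ge Ct,$$
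where $t=\log(K/\delta)$. Namely, with probability at least $1-\delta$, for all $k$,
$$\|\hat\mu_k-\mu_k\|\le\frac{(1+\eta)\sqrt d+C\sqrt t}{\sqrt{N\pi_k}},\qquad |\hat\pi_k-\pi_k|\le C\sqrt{\frac{\pi_kt}{N}}.\tag{1}$$
The number of layers is an absolute constant.

**Choice of parameters.** Let $\kappa$ be the reciprocal of an integer, at most a small absolute multiple of $\eta$. In Sections B.2 and B.3, implied constants are absolute.

When $K^m\le n$, the quantities $\hat\pi_k$ and $N\hat p_k\hat w(l)/\sum_i\omega_i$, rounded to $N^{-10}$, form a fixed $\mathsf{TC}^0$ function $f$ of the label counts and the parameters, padded to $n$ bits. The unpadded input has $O(K^3\log N)$ bits.

Take $n=\lfloor N^{1/c_f}\rfloor$ and $m=\lfloor\log_Kn\rfloor$. For a large absolute $c_0\ge20$, the condition $N\ge K^{c_0}$ ensures that the input fits and that $K^m\ge N^{1/c_0}$. Since $\alpha\le1/K$, contexts that are not short satisfy
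$$\alpha^{c_0m}\le1/N.\tag{2}$$
Put $\beta=(\kappa\alpha)^{3c_0}$ and $\xi=\sqrt{t/N}$.

**Concentration.** We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If i.i.d. vectors satisfy $\mathbb E\|V_i\|^p\le p!\,v$ for all integers $p\ge2$, and $t\ge1$, then with probability at least $1-e^{-20t}$,
$$\Big\|\sum_{i<N}(V_i-\mathbb EV_i)\Big\|=O(\sqrt{Nvt}+t).\tag{3}$$
Sections B.2 and B.3 use at most $10K^3$ events of this probability. For any $t\ge\log(2K)$, they hold together with probability at least $1-e^{-2t}$.

### B.2 Estimating the weight function

Let $A_{jl}=\mathbb P(a_i=l\mid y_i=j)$. For $j\ne l$, put $r=\|\mu_j-\mu_l\|$. The distance from $\mu_j$ to the bisector of $\mu_j^{(0)}$ and $\mu_l^{(0)}$ is at least
$$\tfrac12\big(\|\mu_j-\mu_l^{(0)}\|-\|\mu_j-\mu_j^{(0)}\|\big)\ge r/4.$$
Hence, for large $C$,
$$A_{jl}\le e^{-\kappa r^2/32}\le e^{-r}\beta/K.\tag{4}$$
In particular, a label is wrong with probability at most $\beta$, $\|A-I\|_\infty\le2\beta$, and $\|A^{-1}-I\|_\infty\le3\beta$.

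Fix $k$. Put $\lambda=1/(A^{-1})_{kk}$ and $w=\lambda A^{-1}e_k$. Then
$$Aw=\lambda e_k,\qquad w(k)=1,\qquad\|w-e_k\|_\infty\le4\beta,\qquad|\lambda-1|\le4\beta.\tag{5}$$

**Lemma B.1.** On the concentration events, $\|\hat w-w\|_\infty\le\min\{1,\alpha^{-2c_0}\xi\}$.

*Proof.* Clipping and (5) give the bound $2\kappa\le1$. So assume $\xi<\alpha^{2c_0}$. Then the context is not short, and (2) holds.

Let $T,p,P_k,P$ be the population versions of the quantities in Step 2, and let $\Pi=\operatorname{diag}(\pi)$. The three labels are independent given $y_i$, so
$$P_k=\operatorname{diag}(p)^{-1}A^\top\Pi\operatorname{diag}(Ae_k)A,\qquad P=\operatorname{diag}(p)^{-1}A^\top\Pi A.$$
Therefore $S:=P^{-1}P_k=A^{-1}\operatorname{diag}(Ae_k)A$. This gives
$$Sw=A_{kk}w,\qquad \|S-e_ke_k^\top\|_\infty\le6\beta.$$
Also $p_j\ge\alpha/2$ and $\mathbb P(a_i\ne b_i)\le2\beta$. Since $P$ is stochastic, $\|I-P\|_\infty\le8\beta/\alpha$.

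Hoeffding's inequality gives $|\hat T_{jlk}-T_{jlk}|\le4\xi$ for all indices. After normalization,
$$\|\hat P-P\|_\infty,\ \|\hat P_k-P_k\|_\infty\le16K^2\xi/\alpha\le\alpha^{-7}\xi.$$
Thus $\|I-\hat P\|_\infty\le\alpha^{c_0}$. By (2), $\hat S$ is within $1/N$ of $\hat P^{-1}\hat P_k$. The identity
$$\hat P^{-1}\hat P_k-S=\hat P^{-1}\big[(\hat P_k-P_k)-(\hat P-P)S\big]$$
now yields $\|\hat S-S\|_\infty\le\zeta:=\alpha^{-10}\xi$.

Suppose $v_k=1$ and $\|v-w\|_\infty\le1$. Since $e_k^\top(v-w)=0$, we have
$$\hat Sv=A_{kk}w+u,\qquad\|u\|_\infty\le6\beta\|v-w\|_\infty+2\zeta.$$
Consequently
$$\Big\|\frac{\hat Sv}{(\hat Sv)_k}-w\Big\|_\infty=\frac{\|u-u_kw\|_\infty}{A_{kk}+u_k}\le24\beta\|v-w\|_\infty+8\zeta.$$
Starting from $e_k$, the error after $m$ steps is at most $(24\beta)^m+16\zeta$. By (2), this is at most $1/N+16\zeta\le\alpha^{-2c_0}\xi$. By (5), clipping cannot increase the error. $\square$

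### B.3 Estimating the parameters

Write $n_k=N\pi_k\ge Ct$. Let $W$ be the number of samples with at least one wrong label, and put
$$\rho_i=\mathbf 1\{a_i=k\}\,\|\mu_{y_i}-\mu_k\|.$$
By (4), $\mathbb E\rho_i^p\le p!\,\beta$ for all $p\ge1$. So (3) gives $W+\sum_i\rho_i=O(N\beta+t)$. Together with Lemma B.1,
$$\|\hat w-w\|_\infty\Big(W+\sum_i\rho_i\Big)=O(\alpha^{c_0}\sqrt{Nt}+t)=O(\sqrt{n_kt}).\tag{6}$$

We always have $|\omega_i|\le1$, and $\omega_i=\mathbf 1\{y_i=k\}$ when all three labels are correct. By (3), component $k$ has $n_k+O(\sqrt{n_kt})$ samples. Hence, for large $C$,
$$\sum_i\omega_i=(1+O(\kappa))n_k,\qquad\sum_i\omega_i^2=(1+O(\kappa))n_k.\tag{7}$$

**Means.** Put $\omega_i^*=\mathbf 1\{a_i=k\}w(b_i)$ and decompose
$$\sum_i\omega_i(Y_i-\mu_k)=\sum_i\omega_i(Y_i-\mu_{y_i})+\sum_i\omega_i^*(\mu_{y_i}-\mu_k)+\sum_i(\omega_i-\omega_i^*)(\mu_{y_i}-\mu_k).$$

Given all $y_i,a_i,b_i,c_i$, the first sum is a centered Gaussian with covariance $(1-3\kappa)^{-1}\sum_i\omega_i^2\,I$. By (7) and Gaussian concentration, its norm is at most
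$$(1+O(\kappa))\sqrt{n_k}\,\big(\sqrt d+O(\sqrt t)\big).$$

The terms of the second sum are i.i.d. and bounded in norm by $\rho_i$. They have mean zero, because $\mathbb E[\omega_i^*\mid y_i=j]=A_{jk}(Aw)_j=0$ for $j\ne k$. By (3), this sum is $O(\sqrt{n_kt})$.

The third sum is $O(\sqrt{n_kt})$ by (6). Dividing by $\sum_i\omega_i$ proves the first bound in (1).

**Mixing weights.** Replace $\hat w$ by $w$ in the three sums defining $\hat\pi_k$. Only samples with a wrong label are affected, so by (6) each sum changes by $O(\sqrt{n_kt})$. By (5), the new sums have expectations
$$n_kA_{kk}\lambda,\qquad n_kA_{kk}\lambda^2,\qquad n_kA_{kk}^2\lambda.$$
Their terms are bounded by $\mathbf 1\{a_i=k\}$, and $p_k\le2\pi_k$. So by (3), each sum has relative error $O(\sqrt{t/n_k})$. Substituting the three expectations into the formula for $\hat\pi_k$ gives exactly $\pi_k$. This proves the second bound in (1).

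For short contexts, apply (3) to $\hat p_k$ and use $|p_k-\pi_k|\le\beta\le\sqrt{\alpha/N}$.

### B.4 Proof of Theorem B.1

It remains to write Algorithm 1 with $O(1)$ instructions.

The views are affine functions of the token. To label a view $Y$, apply (I2) with score $2\langle Y,\mu^{(0)}_{k(j)}\rangle-\|\mu^{(0)}_{k(j)}\|^2$ and value $e_{k(j)}$. Given $y_i$ and $G_i$, the difference between the scores of two distinct labels is Gaussian with standard deviation at least $\Delta\ge1$. Hence, for every fixed $G$ and every $g>0$,
$$\mathbb P(\text{some label has score gap below }g\mid G)\le3NK^2g.\tag{8}$$

For short contexts, $\hat p$ is the average of the vectors $e_{a_i}$, and $\hat\mu_k$ is the average of $Y_i$ over $a_i=b_i=k$. Both are instances of (I2).

For other contexts, $\hat T_{jlk}$ is the product of three frequencies: that of $a_i=j$, that of $b_i=l$ given $a_i=j$, and that of $c_i=k$ given $(a_i,b_i)=(j,l)$. Each is a coordinate of a group average of one-hot labels. If a group is empty, an earlier factor is zero, so the product is still correct. This gives the array of label counts.

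Lemma A.2 then gives $\hat\pi_k$ and the coefficients $N\hat p_k\hat w(l)/\sum_i\omega_i$. Token $i$ reads the coefficient with $(k,l)=(a_i,b_i)$ and multiplies $Y_i$ by it. Averaging over $a_i=k$ gives $\hat\mu_k$. The branch that is not needed for the given $K$ is switched off.

By (7), (8) and Gaussian tail bounds, the run is $\Gamma$-regular and satisfies the estimates of Section B.3 with probability at least $1-\delta$, for some $\Gamma=(Nd_0K_0/\delta)^{O(1)}$. Rounding changes $\hat\mu_k$ by at most $N^{-10}\max_i\|Y_i\|$ and $\hat\pi_k$ by at most $N^{-10}$. These errors, and the error of Lemma A.1, are absorbed in (1). $\square$

### B.5 Deterministic codes

**Corollary B.1.** Let $t_*=C_1Kd\log(Nd/\delta)$, with $C_1$ a large absolute constant. For each $N,d,K,\delta$ there is a deterministic table $G$ for which Theorem B.1 holds with $\eta=1/2$ and $t_*$ in place of $t$. The same table serves all admissible tasks.

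*Proof.* A task $(\pi,\mu,\mu^{(0)})$ has $O(Kd)$ coordinates, each of size $O(N^2)$. Take an $\epsilon$-net of admissible tasks, where $\epsilon$ is a sufficiently large fixed power of $\delta/(Nd)$. It has $\exp O(Kd\log(Nd/\delta))$ elements.

By Sections B.2 and B.3 with $t=t_*$, the failure probabilities of Algorithm 1 over the net sum to at most $\delta/100$. By Markov's inequality, some table $G$ with polynomially bounded entries has conditional failure probability at most $\delta/10$ at every net point.

Compare any admissible task with its nearest net point. Their samples can be coupled to coincide except with probability $O(NK\epsilon)$. By (8), their labels also coincide except with probability $\delta/4$. Algorithm 1 uses the initial means only through the labels, so its two outputs then agree. The shift $\epsilon$ in the target is absorbed in (1). Section B.4 applies unchanged, since (8) holds for fixed $G$. $\square$

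## C Formal statement of Theorem 2 and proofs

### C.1 Formal statement

Put $\Lambda=R/(\alpha\delta\min\{\Delta,1\})$, so that $\Lambda\ge2K$.

**Theorem C.1.** Fix an integer $q\ge1$, and suppose the bound $R$ is known. No initial means are supplied.

(a) There is $C=C(q)$ such that, for all $N,d_0,K_0,\delta,R$, one compact transformer has the following property. On every task with $d\le d_0$, $K\le K_0$ and $N\ge d^{1+1/q}\Lambda^{4CK}$, with probability at least $1-\delta$ and up to relabeling,
$$\max_k\|\hat\mu_k-\mu_k\|\le\Lambda^{CK}\sqrt{d/N},\qquad\max_k|\hat\pi_k-\pi_k|\le\Lambda^{CK}/\sqrt N.$$

(b) For each $\eta\in(0,1)$ there is $C'=C'(q,\eta)$ such that one compact transformer satisfies (1), with probability at least $1-\delta$ and up to relabeling, whenever $\Delta\ge C'\sqrt{\log(1/\alpha)}$ and $N\ge d^{1+1/q}\Lambda^{C'K}$.

The number of layers depends only on $q$.

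**Remark C.1.** An exponent linear in $K$ is necessary in (a), by the standard moment-matching argument (see Wu and Yang, 2020). Give the points $j\Delta/2$, for $0\le j<2K$, weights proportional to $\binom{2K-1}{j}$. The even and the odd points define two $K$-component mixtures. Their densities differ by a multiple of the $(2K-1)$-th finite difference of the Gaussian density, so their $\chi^2$ divergence is $O_K(\Delta^{4K-2})$ as $\Delta\to0$. Error below $\Delta/4$ therefore requires $N=\Omega_K(\Delta^{-(4K-2)})$.

### C.2 Proof of Theorem C.1

Implied constants depend only on $q$, and $C$ is chosen last. Each of the random events below is arranged to fail with probability at most $\delta/10$.

**Step 1: a separating direction.** Let $M=\sum_k\pi_k\mu_k\mu_k^\top$. Let $\hat M$ be the average of $X_iX_i^\top-I$ over the first half of the sample. The vector $X_i/R$ has bounded sub-Gaussian norm. Hence the second-moment bound of Vershynin (2012, Remark 5.40) gives
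$$\|\hat M-M\|=O\Big(R^2\sqrt{(d+\log(1/\delta))/N}\Big)\le d^{-1/(2q)}\Lambda^{-5}.$$
The matrix $M$ has rank at most $K$ and norm at most $R^2$. By Weyl's inequality, $\|\hat M^q\|_F^2\le2K(2R^2)^{2q}$.

For $\nu=\mu_k-\mu_l$ with $k\ne l$,
$$\nu^\top M\nu\ge\alpha\big(\langle\mu_k,\nu\rangle^2+\langle\mu_l,\nu\rangle^2\big)\ge\alpha\|\nu\|^4/2.$$
So $\nu^\top\hat M\nu\ge\Lambda^{-4}\|\nu\|^2$. Jensen's inequality in an eigenbasis of $\hat M$ gives $\|\hat M^q\nu\|\ge\Lambda^{-4q}\|\nu\|$.

Take a standard Gaussian vector $g$ from $G_0$, and put
$$u=\frac{\hat M^qg}{10KR\,(2R^2)^q\sqrt{20K/\delta}}.$$
Markov's inequality gives $\|u\|\le1/(10KR)$. Gaussian anti-concentration and a union bound give $|\langle u,\mu_k-\mu_l\rangle|\ge\Lambda^{-O(1)}$ for all $k\ne l$. Thus the numbers $z_k=e^{\langle u,\mu_k\rangle}$ lie in $[0.9,1.1]$ and are $\Lambda^{-O(1)}$ apart.

**Step 2: moments.** For $0\le s<2K$, put $E_s(X)=\exp(s\langle u,X\rangle-s^2\|u\|^2/2)$. For a fresh sample $X$, Gaussian integration gives
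$$m_s:=\mathbb EE_s(X)=\sum_k\pi_kz_k^s,\qquad b_s:=\mathbb E[(X-su)E_s(X)]=\sum_k\pi_kz_k^s\mu_k.$$
Since $s\|u\|R\le1/5$, the two integrands have second moments $O(1)$ and $O(d+R^2)$.

Estimate $m_s$ and $b_s$ by averaging over the samples in the second half with $i\equiv s\pmod{2K}$. Then round $\hat m_s$: replace $N\hat m_s/4$ by the integer nearest to $N\hat m_s/4+g'$, where $g'$ is an unused Gaussian coordinate of $G_0$. Chebyshev's inequality gives, for all $s$,
$$|\hat m_s-m_s|\le\Lambda^{O(1)}/\sqrt N,\qquad\|\hat b_s-b_s\|\le\Lambda^{O(1)}\sqrt{d/N}.\tag{9}$$

**Step 3: inversion.** Let $V=(z_k^s)_{0\le s<K,\,k\in[K]}$ and $H=(m_{r+s})_{0\le r,s<K}=V\Pi V^\top$. The rows of $V^{-1}$ are the coefficients of the Lagrange polynomials of the $z_k$. Hence $\|V^{-1}\|,\|H^{-1}\|\le\Lambda^{O(K)}$.

The lower coefficients $f$ of $F(z)=\prod_k(z-z_k)$ solve $Hf=-(m_{K+r})_{r<K}$. Solve the same system with $\hat m$ to obtain a monic polynomial $\hat F$. By (9), on $[1/2,2]$,
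$$|\hat F(z)-F(z)|\le\Lambda^{O(K)}/\sqrt N,\qquad |F(z)|\ge\Lambda^{-O(K)}\min_k|z-z_k|.$$
So $\hat F$ changes sign within $\Lambda^{O(K)}/\sqrt N$ of each $z_k$. For large $C$, this accounts for all $K$ roots of $\hat F$, and they are $\Lambda^{-O(1)}$ apart.

Let $\hat z_k$ approximate these roots within $1/N$, and let $\hat V$ be their Vandermonde matrix. Return
$$\hat\pi_k=\sum_{s<K}(\hat V^{-1})_{ks}\hat m_s,\qquad\hat\mu_k=\sum_{s<K}\frac{(\hat V^{-1})_{ks}}{\hat\pi_k}\,\hat b_s.\tag{10}$$
These formulas are exact for the population quantities. Also $\|\hat V^{-1}-V^{-1}\|\le\Lambda^{O(K)}/\sqrt N$. With (9), this gives the bound on $\hat\pi_k$, hence $\hat\pi_k\ge\alpha/2$, and then the bound on $\hat\mu_k$.

**Step 4: implementation.** A multiplication by $\hat M$ uses one product $\langle X_i,v\rangle X_i$ and one average. So Step 1 takes $O(q)$ instructions. Step 2 uses exponentials and group averages. The rounding is an instance of (I2), and the shift $g'$ makes all its gaps at least $1/\Gamma$ except with probability $O(K/\Gamma)$.

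For Step 3, apply Lemma A.2 with $n$ a small fixed power of $N$. For large $C$, we have $n\ge K^K$, and $2/n$ is below the spacing of the roots. Hence $\hat F$ can be computed exactly, and its signs on a grid of mesh $1/n$ isolate and order its roots. Each further application of Lemma A.2 shortens all root intervals by a factor $n$. So $O(1)$ applications reach length $1/N$.

One more application gives $\hat\pi_k$ and the scalar coefficients in (10), rounded to $N^{-10}$. An array sum gives $\hat\mu_k$. By Gaussian tail bounds, all registers are polynomially bounded. Lemma A.1 now proves (a).

For (b), run this program on the first $\lfloor\eta N/10\rfloor$ samples, with failure probability $\delta/2$. For large $C'$, its output is within $\Delta/4$ of the means. It is also independent of the remaining samples and their codes. Run the program of Theorem B.1 on those samples with parameters $\eta/2$ and $\delta/2$, and apply Lemma A.1 to the combined program. $\square$

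## D Formal statement of Theorem 3 and proofs

### D.1 Formal statement

**Theorem D.1.** For $\gamma,\eta\in(0,1)$ there is a constant $C$ with the following property. For all $N,d_0,K_0,\delta,U$, one compact transformer with no initial means serves every task with $d\le d_0$, $K\le K_0$, $R\le N$ and
$$d/(\alpha\delta)\le U,\qquad\Delta\ge CU^\gamma,\qquad N\ge U^C.$$
Namely, it satisfies (1) with probability at least $1-\delta$, up to relabeling. The number of layers depends only on $\gamma$.

### D.2 Proof of Theorem D.1

Fix an even $p\ge8/\gamma$ and an integer $r$ with $2^{-r}\le\gamma/4$. Let $n=\lceil C_1U^{4p}\rceil$ with $C_1$ large, and put $L=\log n$. Split each of the first $2n$ samples into $1+rp$ views of equal precision. Write $x_{ij}$ for the difference between the first views of samples $i$ and $j$.

For $h<n$, call $(2h,2h+1)$ a *reference pair*, and put $\nu_h=\mu_{y_{2h}}-\mu_{y_{2h+1}}$. By Chernoff and Gaussian tail bounds, the following hold with probability at least $1-\delta/10$, for a constant $C_2=C_2(\gamma)\ge1$.

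- Every ordered pair of components occurs in at least $\alpha^2n/2$ reference pairs.
- Every noise vector $z=x_{ij}-(\mu_{y_i}-\mu_{y_j})$ satisfies $\|z\|\le B:=C_2\sqrt{UL}$. It also satisfies $|\langle z,\nu\rangle|\le C_2\sqrt L\,\|\nu\|$ for every difference $\nu$ of two means.

**The invariant.** Put $\theta_s=3(r-s+1)$ and $\Theta=\theta_0+1$. For $s=0,\dots,r$ we define statistics $\psi_s(i,j)$, auxiliary random numbers $\phi_s(k,l)$ with $\phi_s(k,k)=0$, and deterministic radii $\rho_s$. They will satisfy
$$|\psi_s(i,j)-\phi_s(y_i,y_j)|\le1,\qquad\phi_s(k,l)\le\theta_s\ \Rightarrow\ \|\mu_k-\mu_l\|\le\rho_s.\tag{11}$$
The radii are
$$\rho_0=\theta_0B,\qquad\rho_{s+1}=\sqrt{J\rho_s},\qquad J=4\theta_0C_2U^{2/p}\sqrt L.$$
In particular $1\le\rho_s=O(\sqrt{UL})$. For $s=0$, (11) holds with
$$\psi_0(i,j)=\min\{\Theta,\|x_{ij}\|/B\},\qquad\phi_0(k,l)=\min\{\Theta,\|\mu_k-\mu_l\|/B\}.$$

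**One round.** Assume (11) for $s$. Let $\chi_s(i,j)\in[0,1]$ be a cutoff, specified below, that equals $1$ when $\psi_s\le\theta_s-2$ and $0$ when $\psi_s\ge\theta_s-1$. Write $\chi_h$ for its value on reference pair $h$. By (11),
$$\chi_h>0\ \Rightarrow\ \|\nu_h\|\le\rho_s,\qquad\phi_s(y_{2h},y_{2h+1})\le\theta_{s+1}\ \Rightarrow\ \chi_h=1.\tag{12}$$

Using $p$ fresh views $Y^1,\dots,Y^p$, form
$$\hat{\mathcal T}_s=\frac1n\sum_h\chi_h\bigotimes_{a=1}^p(Y^a_{2h}-Y^a_{2h+1}).$$
Condition on all $y_i$ and all earlier views. The summands are then independent, and $\hat{\mathcal T}_s$ has mean $\mathcal T_s=\frac1n\sum_h\chi_h\nu_h^{\otimes p}$. Moreover $\mathbb E\|\hat{\mathcal T}_s-\mathcal T_s\|_F^2\le O(UL)^p/n$. So for large $C_1$, except with probability $\delta/(10r)$,
$$\|\hat{\mathcal T}_s-\mathcal T_s\|_F\le((\Theta+1)B)^{-p}.\tag{13}$$

Since $p$ is even, $|x|_s=\langle\mathcal T_s,x^{\otimes p}\rangle^{1/p}$ is a seminorm. Put $B_s=2C_2\rho_s\sqrt L$ and define
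$$\psi_{s+1}(i,j)=\min\Big\{\Theta,\ \max\big\{\psi_s(i,j),\ \sigma(\langle\hat{\mathcal T}_s,x_{ij}^{\otimes p}\rangle)^{1/p}/B_s\big\}\Big\},$$
$$\phi_{s+1}(k,l)=\min\Big\{\Theta,\ \max\big\{\phi_s(k,l),\ |\mu_k-\mu_l|_s/B_s\big\}\Big\}.$$

We check the first part of (11). If $\|x_{ij}\|>(\Theta+1)B$, both quantities equal $\Theta$ from round zero onward. Otherwise, (13) shows that $\sigma(\langle\hat{\mathcal T}_s,x_{ij}^{\otimes p}\rangle)^{1/p}$ is within $1$ of $|x_{ij}|_s$. By (12), the noise vector $z$ of $x_{ij}$ has $|z|_s\le C_2\rho_s\sqrt L$. The two errors sum to at most $B_s$, as required.

For the second part, suppose $\phi_{s+1}(k,l)\le\theta_{s+1}$, and put $\nu=\mu_k-\mu_l$. By (12), every reference pair of type $(k,l)$ has $\chi_h=1$. Hence
$$(\alpha^2/2)^{1/p}\|\nu\|^2\le|\nu|_s\le\theta_0B_s.$$
Since $\alpha\ge1/U$, this gives $\|\nu\|^2\le J\rho_s=\rho_{s+1}^2$.

**The initialization.** After $r$ rounds, for large $C$,
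$$\rho_r=J(\rho_0/J)^{2^{-r}}=O(U^{\gamma/2}\sqrt L)<\Delta.$$
As $\theta_r=3$, (11) gives $\psi_r(i,j)\le1$ when $y_i=y_j$, and $\psi_r(i,j)>2$ otherwise. Thus $\chi_r(i,j)=\mathbf 1\{y_i=y_j\}$.

Each class contains at least $\alpha^2n$ samples. By Markov's inequality, all class averages of the $X_i$ are within $1\le\Delta/4$ of their means, except with probability $Kd/(\alpha^2n)\le\delta/10$.

**Implementation.** Use arrays indexed by $(i,j,h)$, of size $4n^3\le N$. Each value $\langle\hat{\mathcal T}_s,x_{ij}^{\otimes p}\rangle$ is an average over $h$ of $\chi_h$ times a product of $p$ inner products. So no tensor is stored.

No root is needed either. Take $\chi_s$ to be the minimum of clipped affine functions of $\|x_{ij}\|^2$ and of the earlier values $\langle\hat{\mathcal T}_{s'},x_{ij}^{\otimes p}\rangle$, $s'<s$. Each of these functions falls from $1$ to $0$ as the corresponding term in $\psi_s$ rises from $\theta_s-2$ to $\theta_s-1$.

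Sample $i$ is the first member of its class exactly when $\sum_{j<i}\chi_r(i,j)=0$. Counting the first members up to $i$ numbers the classes. These steps and the class averages are array operations, so the initializer has $O_\gamma(1)$ instructions and polynomially bounded registers with high probability.

Finally, run the program of Theorem B.1 on the other $N-2n\ge(1-\eta/10)N$ samples, with parameters $\eta/2$ and $\delta/2$. Its hypotheses hold for large $C$. Lemma A.1, applied to the combined program, completes the proof. $\square$
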